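\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{xc}_{\rm psd}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Approximations in measure of the traveling salesman polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B_n$ be the traveling salesman polytope on $n$ cities. A convex set $Q\subseteq B_n$ has defect less than $\varepsilon$ if, for every linear function, less than an $\varepsilon$ fraction of the tours exceed the maximum of the function on $Q$. For every $1\leq k\leq n$ we prove that some projection of a polyhedron with $2^{O(k)}n^{O(1)}$ facets has defect less than $n^{-k}$. From a recent lower bound of Pelleriti and Pokutta we deduce that a projection of a spectrahedron with this defect has size $2^{\Omega(k)}$. This determines the trade-off between size and defect, up to the constant in the exponent and a polynomial factor. For $k\leq n^{19/20}$ our polytope can be chosen to contain level $k$ of the Barvinok--Veomett--Lasserre hierarchy, which is defined using $n^{\Theta(k)}$ monomials. In particular, $O(\log n)$ levels of that hierarchy fit in a subpolytope of $B_n$ described by a linear program of polynomial size.
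\end{abstract}

\maketitle

\section{Introduction}
Many hard optimization problems ask for the maximum of a linear function over a polytope whose vertices are easy to describe and whose facets are not. A standard remedy is to optimize over a simpler convex set inside the polytope, such as a projection of a small polyhedron or spectrahedron. The basic question is then how good such a set can be, given its size.

Barvinok and Veomett~\cite{BV} and Lasserre~\cite{La} showed how to build these sets from a probability measure on the vertices, by taking barycenters of measures whose densities are sums of squares. Romero and Velasco~\cite{RV} developed this BVL construction for general measured sets, with the traveling salesman polytope as a main application. In that case level $k$ is defined by matrices indexed by $n^{\Theta(k)}$ monomials, and for $k\leq n/2$ it contains a copy of the polytope shrunk by a factor of about $n/k$~\cite{Ve1,RV}. Veomett~\cite{Ve2} found polyhedral approximations with comparable parameters.

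In this article the measure is also used to judge the approximation: we ask what fraction of the tours can beat the optimum over the approximating set. There are three contributions. The first is an answer for the best linear or semidefinite approximation of any given size. The second is a small linear description of the part of the polytope near its barycenter, which contains the low levels of the BVL hierarchy. The third is a random family of tours, with a small convex hull description, which has a good chance of meeting any prescribed set of tours of very small measure. The second and third results supply the upper bound in the first.

We now give precise statements. Let $n\geq 9$, let $X_n$ be the set of hamiltonian cycles (tours) of $K_n$ and let $\mu$ be the uniform probability measure on $X_n$. We identify a tour with its adjacency matrix and write $B_n:=\conv(X_n)$. The barycenter of $\mu$ is denoted by $\overline{x}$. Logarithms are natural, $k$ is always an integer, and all implicit constants are absolute.

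\begin{definition}
A linear (resp. semidefinite) lift of size $r$ of a convex set $Q$ is a representation of $Q$ as an affine image of an affine section of $\RR^r_+$ (resp. of the cone of positive semidefinite $r\times r$ matrices). The least size of such a lift is denoted by $\xc(Q)$ (resp. $\sxc(Q)$). Note that $\sxc(Q)\leq \xc(Q)$.
\end{definition}

\begin{definition}
Let $Q\subseteq B_n$ be nonempty, compact and convex. Following~\cite{RV}, its scaling constant $\alpha(Q)$ is the infimum of the $\alpha>0$ with $B_n-\overline{x}\subseteq \alpha(Q-\overline{x})$. Its defect is
\[\delta(Q):=\max_{w}\ \mu\Big\{T\in X_n:\ w(T)>\max_{x\in Q}w(x)\Big\},\]
where $w$ ranges over all linear functions.
\end{definition}

By the separation theorem, $\delta(Q)<\varepsilon$ if and only if $Q$ meets the convex hull of every set of tours of measure at least $\varepsilon$.

\begin{example}\label{Ex: basic} Two constructions are classical.
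\begin{enumerate}
\item By the $\varepsilon$-net theorem~\cite{HW}, the convex hull of $n^{k+O(1)}$ random tours has defect less than $n^{-k}$ with high probability.
\item The dynamic program of Held and Karp~\cite{HK} gives a linear lift of $B_n$ itself, and hence defect zero, in size $2^nn^{O(1)}$.
\end{enumerate}
\end{example}

Our main result replaces $n^k$ by $2^{O(k)}$ in the first construction, for every $k$, and shows that semidefinite lifts can do no better.

\begin{theorem}\label{Thm: Main}
There are constants $c,C>0$ such that the following statements hold for all $1\leq k\leq n$.
\begin{enumerate}
\item There exists a polytope $Q\subseteq B_n$ with
\[\delta(Q)<n^{-k},\qquad \alpha(Q)\leq 2+\frac{4}{n-5},\qquad \xc(Q)\leq 2^{Ck}n^{C}.\]
\item If $k\geq C$, then every compact convex set $Q\subseteq B_n$ with $\delta(Q)<n^{-k}$ satisfies $\sxc(Q)\geq 2^{ck}$.
\end{enumerate}
\end{theorem}

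For instance, lifts of polynomial size achieve defect $\exp(-a\log^2n)$ for every fixed $a$, and cannot do so if $a\to\infty$. At the other end, lifts of size $2^{o(n)}$ achieve defect $n^{-k}$ exactly when $k=o(n)$. Part $(2)$, proven in Section~\ref{Sec: Lifts}, is a short deduction from the bound $\sxc(B_n)\geq 2^{\Omega(n)}$ of Pelleriti and Pokutta~\cite{PP}. The substance of the theorem is part $(1)$, which is an existence statement.

\begin{remark}
The defect is a geometric counterpart of the domination ratio of a heuristic, introduced by Glover and Punnen~\cite{GP}. K\"uhn, Osthus and Patel~\cite{KOP} give a polynomial time algorithm whose output, for weights in $\{0,1\}$, is beaten by at most a fraction $6n^{-1/28}$ of the tours, and they review the guarantee $1/2+o(1)$ for arbitrary weights. Results on algorithms do not by themselves give lifts. An algorithm may treat each objective separately, whereas a lift must serve all of them at once, and for perfect matchings the resulting gap is exponential~\cite{Ro}.
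\end{remark}

Part $(1)$ needs different arguments for small and for large $k$. For small $k$ we prove a stronger statement, in Section~\ref{Sec: Near}. For a probability measure $\nu$ on $X_n$, let $\KL(\nu\|\mu):=\sum_T\nu(T)\log(\nu(T)/\mu(T))$ be its relative entropy.

\begin{theorem}\label{Thm: Entropy}
For every $1\leq k\leq n$ there is a polytope $Q\subseteq B_n$ with $\xc(Q)\leq 2^{O(k)}n^{O(1)}$ which contains the barycenter of every probability measure $\nu$ on $X_n$ with $\KL(\nu\|\mu)\leq k\log(n/k)$.
\end{theorem}

Let $\mathcal{F}_k$ be the space of functions on $X_n$ given by forms of degree $k$ in the entries of the adjacency matrix. Level $k$ of the BVL hierarchy is the set $B(\mathcal{F}_k)$ of barycenters of the probability measures $s\,d\mu$, where $s$ is a sum of squares of elements of $\mathcal{F}_k$.

\begin{cor}\label{Cor: BVL}
If $1\leq k\leq n^{19/20}$, then the polytope $Q$ in Theorem~\ref{Thm: Main} part $(1)$ can be chosen so that $B(\mathcal{F}_k)\subseteq Q$.
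\end{cor}

The proof of Theorem~\ref{Thm: Entropy} uses that most coordinates of the barycenter of $\nu$ are not much smaller than those of $\overline{x}$. This fails for large $k$, when a set of measure $n^{-k}$ may consist of the hamiltonian cycles of a sparse and poorly connected graph. Section~\ref{Sec: Small} treats this range by an entropy argument which applies to arbitrary sets of tours.

\begin{theorem}\label{Thm: Hitting}
Let $n$ be sufficiently large and let $n^{19/20}\leq k\leq n$. There is a random set $\mathcal{N}\subseteq X_n$, whose law depends only on $n$ and $k$, with the following properties.
\begin{enumerate}
\item The inequality $\xc(\conv\mathcal{N})\leq 2^{O(k)}$ always holds.
\item For every $Y\subseteq X_n$ with $\mu(Y)\geq n^{-k}$ we have $\Pr[\mathcal{N}\cap Y\neq\emptyset]\geq 2^{-O(k)}$.
\end{enumerate}
\end{theorem}

\section{Lifts, scaling constants and the lower bound}\label{Sec: Lifts}
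In this section we fix notation, bound the scaling constant and prove part $(2)$ of Theorem~\ref{Thm: Main}. We use the following standard facts.
\begin{itemize}
\item[(L1)] Affine images and affine sections increase neither $\xc$ nor $\sxc$. The quantity $\xc$ is subadditive under intersections, products and Minkowski sums.
\item[(L2)] For polytopes $Q_i$ we have $\xc(\conv\bigcup_iQ_i)\leq\sum_i(\xc(Q_i)+1)$, see~\cite{Ba98}.
\item[(L3)] Label the edges of an acyclic directed network by vectors, and assign to each source--sink path the sum of its labels. The convex hull of these sums is a linear image of the polytope of unit flows. So it has a linear lift whose size is the number of edges.
\end{itemize}

We also need the following consequence of~\cite[Main Theorem 5]{PP}, which bounds even approximate formulations. The case of linear lifts is due to Rothvoss~\cite{Ro}.

\begin{theorem}[Pelleriti and Pokutta]\label{Thm: PP}
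There is $c_0>0$ such that $\sxc(B_N)\geq e^{c_0N}$ for all sufficiently large $N$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Thm: Main}, part $(2)$]
Let $m:=k-1<n$. Let $\Phi$ be the face of $B_n$ on which $x_{1m}=0$ and $x_{ij}=0$ for all $1<i<m<j$. Deleting the vertices $1$ and $m$ from a tour in $\Phi$ leaves two paths, whose vertex sets must be $\{2,\dots,m-1\}$ and $\{m+1,\dots,n\}$. Hence the tours in $\Phi$ are exactly those containing a path $H$ from $1$ to $m$ with vertex set $[m]:=\{1,\dots,m\}$. Forgetting the vertices outside $[m]$ and identifying $1$ with $m$ defines a linear map from $\Phi$ onto $B_{m-1}$.

The tours containing a given $H$ are all sent to the same vertex of $B_{m-1}$, and they have measure $2(n-m)!/(n-1)!\geq n^{-k}$. So $Q$ meets their convex hull. It follows that the image of $Q\cap\Phi$ contains every vertex of $B_{m-1}$ and thus equals $B_{m-1}$. By (L1) we get $\sxc(Q)\geq\sxc(B_{k-2})$, and Theorem~\ref{Thm: PP} applies.
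\end{proof}

\begin{remark}
Hiding a small instance inside a large one is also the idea behind the hardness results for domination ratios in~\cite{KOP}.
\end{remark}

\subsection{Directed tours}
All upper bounds will be proven for directed tours. This suffices: the map $x\mapsto x+x^{t}$ sends the uniform measure on directed tours to $\mu$, and it does not increase sizes, defects or scaling constants. Moreover, a measure on $X_n$ lifts to one with the same relative entropy by orienting each tour at random.

From now on $E:=\{(i,j)\in[n]^2:i\neq j\}$ is the set of arcs, a \emph{tour} is a directed hamiltonian cycle and $\mu$ is uniform on tours. Sets of arcs are identified with their incidence vectors, so $w(F)=\sum_{e\in F}w_e$ for $w\in\RR^E$. We write $P\subseteq\RR^E$ for the convex hull of the tours. Its barycenter $\overline{x}$ has all coordinates equal to $1/(n-1)$. A \emph{path system} is a set of arcs forming vertex-disjoint directed paths.

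Let $A\supseteq P$ be the polytope of nonnegative vectors whose sum over the arcs leaving any vertex, and over the arcs entering any vertex, is one. Its vertices are the \emph{cycle covers}. Subtracting $u_i+v_j$ from each $w_{ij}$ changes $w$ by a constant on $A$.

\begin{lemma}\label{Lem: Scaling}
If $\alpha=2+\frac{4}{n-5}$, then $Q_0:=\overline{x}+\frac{1}{\alpha}(A-\overline{x})$ is contained in $P$. In particular, $\frac13\pi+\frac23\overline{x}\in P$ for every cycle cover $\pi$.
\end{lemma}
\begin{proof}
Given $w\in\RR^E$ we find a tour $T$ with $w(T)\geq\max_{Q_0}w$. By linear programming duality we may assume that $w\leq 0$ and that $w$ vanishes on some cycle cover $\pi$. Then
\[\max_{Q_0}w=\Big(1-\frac1\alpha\Big)\,w\cdot\overline{x}=\frac{w(E)}{2(n-3)}.\]
Split the arcs of $\pi$ into pairs, with at most one arc left over, so that every cycle of $\pi$ contains a pair. Using independent fair coins, delete one arc from each pair, and delete the leftover arc with probability $1/2$. What remains is a partition of $[n]$ into $r\geq(n-1)/2$ paths, some of which may be single vertices. Join them in a uniformly random cyclic order to obtain a tour $T$.

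An arc $(i,j)\notin\pi$ can be in $T$ only if the arc of $\pi$ leaving $i$ and the arc of $\pi$ entering $j$ were both deleted. These two arcs are distinct, so this has probability at most $1/4$. Given the deletions, $(i,j)$ is used with probability at most $1/(r-1)\leq 2/(n-3)$. Since $w\leq0$, we get $\EE\, w(T)\geq w(E)/(2(n-3))$. The last claim holds because $\alpha\leq3$ for $n\geq9$.
\end{proof}

\begin{remark}
Completing an optimal matching to a tour at random is the idea of~\cite[Lemma 3.1]{KOP}, and Lemma~\ref{Lem: Scaling} adapts it to cycle covers. Since $Q_0$ has at most $n^2$ facets, it gives a bounded scaling constant in polynomial size. The hierarchies of~\cite{Ve1,Ve2,RV} were shown to give $\varepsilon n$ in size $n^{O(1/\varepsilon)}$.
\end{remark}

\section{The traveling salesman polytope near its barycenter}\label{Sec: Near}
In this section we describe $P$ exactly inside an explicit polyhedral region. Fix positive integers $b,\kappa,\sigma$ such that
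\begin{equation}\label{Eq: Parameters}
5b\leq n\qquad\text{and}\qquad b^2\geq 10^4\,n(\kappa+\sigma).
\end{equation}
These conditions imply $b\geq 5\cdot10^4(\kappa+\sigma)$. Put $D:=4b$, write $y_+:=\max(y,0)$ and define
\[N:=\Big\{x\in A:\ \sum_{e}\Big(x_e-\frac{1}{80D}\Big)_+\leq\kappa,\quad \sum_e\Big(\frac{5}{6n}-x_e\Big)_+\leq\sigma\Big\}.\]
A set $R\subseteq E$ is \emph{$D$-regular} if all its indegrees and outdegrees equal $D$.

\begin{definition}
A point $x\in A$ is locally feasible if, for every nonnegative $g\in\RR^E$ supported on a $D$-regular set, there is a path system $F$ with $g\cdot x\leq g(F)$.
\end{definition}

\subsection{A rounding theorem}

\begin{theorem}\label{Thm: Rounding}
Every locally feasible point of $N$ lies in $P$.
\end{theorem}
\begin{proof}
Let $x\in N$ be locally feasible and let $w\in\RR^E$. It suffices to find a tour $T$ with $w(T)\geq w\cdot x$. Set $K:=4\kappa$ and $s:=20\sigma$.

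\smallskip
\emph{Step 1: profits and costs.} Let $R$ be a $D$-regular set of maximum weight. This is an optimal solution of a transportation problem with capacities one. By complementary slackness we may assume, after subtracting some $u_i+v_j$, that $w\geq0$ on $R$ and $w\leq0$ outside $R$. Write $w=p-c$ with $p,c\geq0$, where the profit $p$ is supported on $R$ and the cost $c$ vanishes on $R$.

\smallskip
\emph{Step 2: large profits.} Choose vertex-disjoint arcs $e_1,\dots,e_K\in R$ greedily, each with the largest profit among the arcs of $R$ disjoint from the earlier ones. This is possible since $D>2K$. Let $\theta:=p(e_K)$ and split
\[p=g+\tilde p,\qquad g:=(p-\theta)_+,\qquad \tilde p:=\min(p,\theta).\]
Let $F_0$ be a path system maximizing $g$, with $g>0$ on all its arcs. Every arc with $g>0$ meets one of the $2K$ endpoints of the $e_i$, so $|F_0|\leq4K$. Let $F$ be obtained from $F_0$ by adding the $e_i$ which share no vertex with it. An arc of $F_0$ meets at most two of the $e_i$, so
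\[K/2\leq\max(|F_0|,K-|F_0|)\leq|F|\leq5K.\]
The path system $F$ lies in $R$ and $p\geq\theta$ on it. Therefore
\begin{equation}\label{Eq: F}
p(F)\geq g(F_0)+K\theta/2.
\end{equation}

\smallskip
\emph{Step 3: an upper bound for $w\cdot x$.} At most $20KD$ arcs of $R$ meet a vertex of $F$, and $R$ is a disjoint union of $D$ cycle covers. So there is a cycle cover $\pi\subseteq R$ with the following property. If $\hat p$ equals $\tilde p$ on the arcs of $\pi$ which meet no vertex of $F$ and is zero elsewhere, and $G:=\hat p(E)$, then $\tilde p(E)\leq D(G+20K\theta)$. The first inequality defining $N$ gives
\[\tilde p\cdot x\leq\frac{\tilde p(E)}{80D}+\kappa\theta\leq \frac{G}{80}+\frac{K\theta}{2}.\]
Next let $M$ be the $s(n-1)$-th largest coordinate of $c$, and define
\[Z:=\{e:c_e>M\},\qquad \tilde c:=\min(c,M),\qquad a:=\tilde c\cdot\overline{x}.\]
Then $|Z|\leq s(n-1)$, $Z\cap R=\emptyset$ and $a\geq sM$. The second inequality defining $N$ gives
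\[c\cdot x\geq\tilde c\cdot x\geq\frac{5}{6n}\tilde c(E)-M\sigma\geq\frac45a-\frac{a}{20}=\frac34a.\]
Finally, $g\cdot x\leq g(F_0)$ by local feasibility. Altogether,
\begin{equation}\label{Eq: Target}
w\cdot x\leq g(F_0)+\frac{K\theta}{2}+\frac G4-\frac34a.
\end{equation}

\smallskip
\emph{Step 4: a first tour.} Put $\lambda:=8G/b+6an/b^2$ and $q:=\hat p-\tilde c-\lambda\mathbf{1}_Z$. We have $q(\pi)=G$ and $q\cdot\overline{x}\geq-a-\lambda s$. By Lemma~\ref{Lem: Scaling} there is a tour $T_0$ with
\[q(T_0)\geq\frac G3-\frac23a-\lambda s.\]
A \emph{marked tour} is a tour $T\supseteq F$ together with a set $Y\subseteq T\setminus F$ of marked arcs. Its value is
\[\Psi(T,Y):=\hat p(T\setminus Y)-c(T\setminus Y)-\lambda|Y|.\]
Deleting the vertices of $F$ from $T_0$ leaves at most $10K$ paths. Join these and the paths of $F$ into a tour, using at most $15K$ further arcs. Mark the further arcs, and also the surviving arcs of $T_0$ which lie in $Z$. The function $\hat p$ vanishes on $Z$ and on the deleted arcs, and $c$ vanishes on $F$. So this marked tour has value at least $q(T_0)-15K\lambda$.

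\smallskip
\emph{Step 5: removing the marks.} We claim that if $Y\neq\emptyset$, then there is a marked tour with fewer marks and value at least $\Psi(T,Y)$. Write $T$ as $v_1,\dots,v_n$, where $(v_n,v_1)$ is marked. Call an index $i<n$ \emph{free} if the arc $(v_i,v_{i+1})$ is not in $F$ and has $\hat p\leq 2G/b$. At most $5K+b/2$ indices are not free. Since $R$ is $4b$-regular, each of the sets
\[I:=\{i\text{ free}:(v_n,v_{i+1})\in R\},\qquad J:=\{j\text{ free}:(v_j,v_1)\in R\}\]
has at least $4b-1-5K-b/2\geq3b$ elements. Let $i^*$ be the $b$-th smallest element of $I$ and let $j^*$ be the $b$-th largest element of $J$. We delete $(v_n,v_1)$, cut the remaining path after two or four free indices, and join the pieces into a tour in the opposite order. Each piece keeps its direction. The indices are chosen independently and uniformly from the following ranges.
\begin{enumerate}
\item If $i^*<j^*$, take $i$ among the $b$ smallest elements of $I$ and $j$ among the $b$ largest elements of $J$. Then $i<j$, and the new arcs are
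\[(v_n,v_{i+1}),\quad(v_j,v_1),\quad(v_i,v_{j+1}).\]
\item If $j^*\leq i^*$, then $J$ has at least $2b$ elements below $j^*$ and $I$ has at least $2b$ elements above $i^*$. Take $j'$ among the $b$ smallest elements of $J$ and $j$ among the next $b$. Take $i'$ among the $b$ largest elements of $I$ and $i$ among the preceding $b$. Then $j'<j<i<i'$, and the new arcs are
\[(v_n,v_{i+1}),\quad(v_{i'},v_{j+1}),\quad(v_i,v_{j'+1}),\quad(v_j,v_1),\quad(v_{j'},v_{i'+1}).\]
\end{enumerate}
In both cases $(v_n,v_{i+1})$ and $(v_j,v_1)$ lie in $R$ and cost nothing. There are at most three other new arcs, and each is uniformly distributed on a set of $b^2$ arcs. The probability that one of them lies in $Z$ is at most $3sn/b^2\leq1/2$, and the expected sum of $\tilde c$ over them is at most $3an/b^2$. Hence for some choice no new arc lies in $Z$ and the new arcs have total cost at most $6an/b^2$. We leave them unmarked. The cuts at free indices lower $\Psi$ by at most $8G/b$, while deleting $(v_n,v_1)$ raises it by $\lambda$. This proves the claim.

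\smallskip
\emph{Step 6: conclusion.} Repeating Step 5 we reach a tour $T\supseteq F$ without marks, and
\[\hat p(T)-c(T)\geq\frac G3-\frac23a-\lambda(s+15K).\]
Since $s+15K\leq60(\kappa+\sigma)$, condition (\ref{Eq: Parameters}) gives $\lambda(s+15K)\leq(G+a)/12$. As $\hat p\leq p$ and $\hat p$ vanishes on $F$,
\[w(T)\geq p(F)+\hat p(T)-c(T)\geq p(F)+\frac G4-\frac34a.\]
By (\ref{Eq: F}) and (\ref{Eq: Target}) this is at least $w\cdot x$.
\end{proof}

\subsection{A small lift}
Local feasibility involves all $D$-regular sets. We now show that, on $N$, it can be certified by a small linear program.

\begin{theorem}\label{Thm: Exact}
Under condition (\ref{Eq: Parameters}) we have $\xc(P\cap N)\leq2^{O(\kappa)}n^{O(1)}$.
\end{theorem}
\begin{proof}
Let $r:=480\kappa$. Take a list $\mathcal{W}$ of $100\cdot2^rn$ independent uniformly random subsets of $[n]$. By Chernoff's inequality and a union bound over at most $3^n$ patterns, we can fix the list so that every membership pattern on $j\leq r+2$ vertices occurs with frequency between $\frac12 2^{-j}$ and $\frac32 2^{-j}$. Consequently:
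\begin{itemize}
\item[$(*)$] If $|U|\leq r$, then some member of $\mathcal{W}$ contains $U$. For any two vertices outside $U$, at least $1/12$ of the members containing $U$ avoid both.
\end{itemize}

For $W\in\mathcal{W}$ let $H_W$ be the convex hull of the path systems with at most $r$ vertices, all in $W$. We bound $\xc(H_W)$ by color-coding~\cite{AYZ}. A random map $[n]\to[r]$ is injective on a given set of at most $r$ vertices with probability at least $e^{-r}$. So there is a family of $O(e^rn)$ maps $\chi$ containing, for each such set, a map injective on it. Form a network with nodes $(\chi,\Gamma,v)$, where $\Gamma\subseteq[r]$ and $v\in W$. For $v'\in W$ with $\chi(v')\notin\Gamma$, join $(\chi,\Gamma,v)$ to $(\chi,\Gamma\cup\{\chi(v')\},v')$ by two edges, one labeled by the arc $(v,v')$ and one by zero. Join the source to all nodes $(\chi,\{\chi(v)\},v)$, and join the source and all other nodes to the sink, with label zero. By (L3), $\xc(H_W)\leq2^{O(r)}n^{O(1)}$.

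Let $L_W$ be the set of vectors $z\geq0$ supported on arcs with both ends outside $W$, such that any $D$ arcs with a common tail or a common head have total weight at most $1/2$. For one tail or head, this says that there are $t\geq0$ and $u_e\geq0$ with $z_e\leq t+u_e$ and $Dt+\sum_eu_e\leq1/2$. Thus $\xc(L_W)=O(n^2)$. Similarly $\xc(N)=O(n^2)$. Define
\[\mathcal{C}:=\conv\bigcup_{W\in\mathcal{W}}(H_W+L_W).\]
By (L1) and (L2) it is enough to prove that
\begin{equation}\label{Eq: Description}
P\cap N=\{x\in N:\ x\leq x'\text{ for some }x'\in\mathcal{C}\}.
\end{equation}

Suppose that $x$ lies in the right hand side, and let $g\geq0$ be supported on a $D$-regular set $R$. There are $W\in\mathcal{W}$, a path system $F$ inside $W$ and $z\in L_W$ with $g\cdot x\leq g(F)+g\cdot z$. The restriction of $2z$ to $R$ has sum at most one at every tail and every head. By integrality of the bipartite matching polytope, it is a convex combination of disjoint unions of directed paths and cycles outside $W$. Each of these splits into two path systems, by setting aside one arc from each cycle. Hence $g\cdot z\leq g(F')$ for a path system $F'$ outside $W$. Since $F\cup F'$ is a path system, $x$ is locally feasible. By Theorem~\ref{Thm: Rounding}, $x\in P$.

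Conversely, let $x\in P\cap N$ be the expectation of a random tour $T$. Let $S$ be the set of vertices for which the sum of $(x_e-\frac{1}{80D})_+$ over the outgoing arcs, or over the incoming arcs, exceeds $1/80$. Then $|S|\leq160\kappa\leq D$. For $i\notin S$, any $D$ arcs leaving $i$ have total weight at most $1/40$ under $x$, and the same holds for arcs entering $i$.

Let $F(T)$ be the set of arcs of $T$ which meet $S$, and let $U(T)\supseteq S$ be its vertex set. Since $|U(T)|\leq3|S|\leq r<n$, the set $F(T)$ is a path system. A vertex $i\notin S$ lies in $U(T)$ only if $T$ joins it to $S$, which has probability at most $1/20$. Given $T$, choose $W$ uniformly among the members of $\mathcal{W}$ containing $U(T)$. Let $z^W$ equal $20x$ on the arcs with both ends outside $W$, and zero elsewhere. Then $F(T)\in H_W$, and $z^W\in L_W$ because $S\subseteq W$. So
\[x':=\EE\,[F(T)+z^W]\in\mathcal{C}.\]
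On arcs meeting $S$ we have $x'=x$. By $(*)$, any other arc has both ends outside $W$ with probability at least $\frac{9}{10}\cdot\frac1{12}>\frac1{20}$. Hence $x'\geq x$, proving (\ref{Eq: Description}).
\end{proof}

\subsection{Measures of small relative entropy}
We use the inequality of Carlen, Lieb and Loss~\cite{CLL}: the permanent of a nonnegative $n\times n$ matrix is at most $n!\,n^{-n/2}$ times the product of the Euclidean norms of its rows.

\begin{proof}[Proof of Theorem~\ref{Thm: Entropy}]
Put $\rho:=n/k$ and $h:=k\log\rho$. If $\rho$ is at most a large absolute constant, take $Q=P$ and use the Held--Karp lift, of size $2^nn^{O(1)}$. So assume that $\rho$ is large. Then $h\geq\log n$, because $k\log(n/k)$ increases for $1\leq k\leq n/e$.

Let $\KL(\nu\|\mu)\leq h$ and let $x$ be the barycenter of $\nu$, with $x_{ii}:=0$. Tours are the cyclic permutations, which form a fraction $1/n$ of all permutations. So the relative entropy of $\nu$ with respect to the uniform measure $\mu_0$ on permutations is at most $h+\log n\leq2h$. Let $f(\pi):=\prod_i(nx_{i\pi(i)})^{1/2}$. The permanent inequality gives $\EE_{\mu_0}f\leq1$, and Jensen's inequality gives
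\[\frac12\sum_ex_e\log(nx_e)=\EE_\nu\log f\leq\KL(\nu\|\mu_0)+\log\EE_{\mu_0}f\leq2h.\]
In terms of the nonnegative function $\psi(y):=y\log y-y+1$, this says that
\begin{equation}\label{Eq: Psi}
\sum_{i,j\in[n]}\psi(nx_{ij})\leq4hn.
\end{equation}

Choose $b:=\lfloor n\rho^{-1/3}\rfloor$, $\kappa:=16k$ and $\sigma:=\lceil48h\rceil$. Condition (\ref{Eq: Parameters}) holds for large $\rho$, because $b^2\geq n^2\rho^{-2/3}/4$ and $n(\kappa+\sigma)=O(n^2\rho^{-1}\log\rho)$. If $y\geq n/(80D)$, then $y\geq\rho^{1/3}/320$ and so $\psi(y)\geq\frac14y\log\rho$. If $0\leq y\leq5/6$, then $\psi(y)\geq\frac12(1-y)^2\geq\frac1{12}(\frac56-y)$. Thus (\ref{Eq: Psi}) implies both inequalities defining $N$. We may take $Q:=P\cap N$ and apply Theorem~\ref{Thm: Exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor: BVL} and of Theorem~\ref{Thm: Main} part $(1)$ for $k\leq n^{19/20}$]
Here we work with undirected tours. For bounded $n$ take $Q=B_n$. For large $n$, the integer $k':=80k$ satisfies $k'\leq n$ and $k'\log(n/k')\geq2k\log n$. Apply Theorem~\ref{Thm: Entropy} to $k'$, and let $Q$ be the convex hull of the resulting polytope and the image of $Q_0$. Lemma~\ref{Lem: Scaling} bounds $\alpha(Q)$ and (L2) bounds $\xc(Q)$.

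If $\mu(Y)\geq n^{-k}$, then the uniform measure on $Y$ has relative entropy at most $k\log n$. Its barycenter lies in $Q\cap\conv(Y)$, so $\delta(Q)<n^{-k}$.

Let $f_1,\dots,f_d$ be an orthonormal basis of $\mathcal{F}_k\subseteq L^2(\mu)$, so that $d\leq n^{2k}$. The function $\sum_if_i^2$ does not depend on the basis. It is therefore invariant under relabeling the cities, and hence constantly equal to $d$. By Cauchy--Schwarz, $f^2\leq d\int f^2d\mu$ for all $f\in\mathcal{F}_k$. So every probability density which is a sum of squares of elements of $\mathcal{F}_k$ is bounded by $n^{2k}$, and has relative entropy at most $2k\log n$. Thus $B(\mathcal{F}_k)\subseteq Q$.
\end{proof}

\section{Sets of tours of very small measure}\label{Sec: Small}
In this section $n$ is large and $n^{19/20}\leq k\leq n$. We restrict the Held--Karp dynamic program to states built from the classes of a random coloring of the cities. Put
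\[m:=\lceil\sqrt n\,\rceil,\qquad L:=\lceil n/k\rceil,\qquad \ell:=\lfloor k/\log n\rfloor,\qquad R:=\lceil n/\ell\rceil,\]
so that $L\leq2n^{1/20}$ and $R=O(n^{1/20}\log n)$.

\subsection{The family of tours defined by a coloring}
\begin{definition}
Let $\chi$ be a coloring of $[n]$ with at most $401k$ colors. Let $\mathcal{U}(\chi)$ consist of the sets $U_1\cup U_2$, where $U_1$ is a union of color classes and $U_2$ is a subset of a union of color classes having at most $2k$ vertices in total. A tour belongs to $\mathcal{N}(\chi)$ if it can be cut into $m$ paths, each with at least two vertices, with the following property: when the paths are written one after another in a suitable order, every initial segment of the resulting list of vertices is in $\mathcal{U}(\chi)$.
\end{definition}

The paths need not be listed in the order in which the tour visits them.

\begin{lemma}\label{Lem: DP}
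We have $\xc(\conv\mathcal{N}(\chi))\leq2^{O(k)}$.
\end{lemma}
\begin{proof}
Number the paths along the tour, and fix their first vertices $s_i$ and last vertices $e_i$. We call these $2m$ distinct vertices terminals. There are at most $n^{2m}\leq2^k$ choices, and each determines the connecting arcs $(e_i,s_{i+1})$, with indices modulo $m$.

For one choice, form a network with nodes $(U,i,v)$, where $U\in\mathcal{U}(\chi)$, $i\in[m]$ and $v\in U$. It has the following edges, whenever both ends are nodes. If $v\neq e_i$, and $v'\notin U$ is either $e_i$ or not a terminal, join $(U,i,v)$ to $(U\cup\{v'\},i,v')$ with label $(v,v')$. If $s_j\notin U$, join $(U,i,e_i)$ to $(U\cup\{s_j\},j,s_j)$ with label zero. Join the source to the nodes $(\{s_j\},j,s_j)$ with label zero. Join the nodes $([n],i,e_i)$ to the sink, with the sum of the connecting arcs as label.

A source--sink path partitions $[n]$ into paths from $s_i$ to $e_i$, so the label sums are exactly the tours of $\mathcal{N}(\chi)$ which admit these terminals. Since $|\mathcal{U}(\chi)|\leq4^{401k}4^k$, the claim follows from (L2) and (L3).
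\end{proof}

The random coloring is produced in three stages.
\begin{enumerate}
\item Order $[n]$ uniformly at random, and cut the order into consecutive \emph{rounds} $V_1,\dots,V_R$. Each has $\ell$ vertices, except that the last may have fewer.
\item Independently, choose $t=(t_1,\dots,t_R)$ uniformly among the vectors of positive integers with sum at most $401k$. There are at most $(401k)^R\leq e^k$ such vectors.
\item Give round $r$ its own palette of $t_r$ colors, and color each vertex independently and uniformly from the palette of its round.
\end{enumerate}

\subsection{The hitting property}
To meet a set $Y$, we cut its tours into $m$ paths and give each path one of $L$ labels at random. We look for a tour of $Y$ on which every color class receives a single label. All but $O(k)$ vertices have so many possible paths that their labels can be prescribed. The other vertices get distinct colors and dictate the labels of their classes.

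\begin{proof}[Proof of Theorem~\ref{Thm: Hitting}]
Let $\mathcal{N}:=\mathcal{N}(\chi)$ for the random coloring above. Part $(1)$ is Lemma~\ref{Lem: DP}. For part $(2)$, fix $Y$ with $\mu(Y)\geq n^{-k}$.

\smallskip
\emph{Step 1: words.} Fix integers $n_1,\dots,n_m$ with sum $n$ which differ by at most one, so $2\leq n_j\leq m$. Start a tour of $Y$ at any vertex and cut it into consecutive paths with $n_1,\dots,n_m$ vertices. Record the word $\xi\in[m]^n$ in which $\xi_v$ is the index of the path containing $v$. Let $\Xi$ be the set of all words obtained in this way. A word comes from at most $\prod_jn_j!$ orderings of $[n]$, and $n!/\prod_jn_j!$ is the largest of at most $(n+1)^m$ multinomial coefficients with sum $m^n$. Therefore
\begin{equation}\label{Eq: Words}
|\Xi|\geq n^{-k}\frac{n!}{\prod_jn_j!}\geq\frac{n^{-k}m^n}{(n+1)^m}\geq n^{-2k}m^n.
\end{equation}
Let $\nu$ be the uniform measure on $\Xi$, and let $\xi$ have law $\nu$, independently of the rounds. We write $H$ for Shannon entropy.

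\smallskip
\emph{Step 2: letters in one round are nearly independent.} Given the rounds, let $p_v$ be the conditional law of $\xi_v$ given the letters in the rounds before that of $v$. It is a function of those letters, and we take it to be uniform if they have probability zero. Then $\nu'(\xi):=\prod_vp_v(\xi_v)$ is a probability measure on $[m]^n$, and
\begin{equation}\label{Eq: KL}
0\leq\KL(\nu\|\nu')=\sum_v\EE_\nu H(p_v)-H(\xi).
\end{equation}
Let $v_1,\dots,v_n$ be the random order, and let $\eta_i$ be the average over this order of $H(\xi_{v_i}\mid\xi_{v_1},\dots,\xi_{v_{i-1}})$. By symmetry, and because conditioning reduces entropy, $\log m\geq\eta_1\geq\dots\geq\eta_n\geq0$. By the chain rule, $\sum_i\eta_i=H(\xi)$. The average contribution of round $r$ to the sum in (\ref{Eq: KL}) is $|V_r|\,\eta_{(r-1)\ell+1}$. For $r\geq2$ this is at most the sum of the $\eta_i$ over the positions of round $r-1$. Hence the average of $\KL(\nu\|\nu')$ is at most $\ell\log m\leq k$. Also $\EE_\nu(\log(\nu'/\nu))_+\leq\EE_\nu(\nu'/\nu)\leq1$. So, averaging over both the order and $\xi$,
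\begin{equation}\label{Eq: Ratio}
\EE\Big(\log\frac{\nu(\xi)}{\nu'(\xi)}\Big)_+\leq k+1.
\end{equation}

\smallskip
\emph{Step 3: heavy vertices.} Let $a_v$ be the total $p_v$-mass of the letters $j$ with $p_v(j)>m^{-1/2}$. If $a_v\leq1/2$, call these letters \emph{heavy} for $v$, and let $q_v$ be $p_v$ conditioned on the other letters. All atoms of $q_v$ are then at most $2m^{-1/2}$. If $a_v>1/2$, call all letters heavy for $v$. In both cases the heavy letters have mass at most $2a_v$. A vertex $v$ is \emph{heavy} if $\xi_v$ is heavy for $v$, and \emph{light} otherwise. Let $h_r$ be the number of heavy vertices in round $r$.

Applying the log-sum inequality to the letters with $p_v(j)\leq m^{-1/2}$ gives
\[\log m-H(p_v)\geq\tfrac12a_v\log m+(1-a_v)\log(1-a_v)\geq a_v\big(\tfrac12\log m-1\big)\geq\tfrac15a_v\log n.\]
By (\ref{Eq: Words}) and (\ref{Eq: KL}), the expected sum of the left hand sides over $v$ is at most $n\log m-H(\xi)\leq2k\log n$. Thus
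\begin{equation}\label{Eq: Heavy}
\EE\sum_rh_r\leq2\,\EE\sum_va_v\leq20k.
\end{equation}

\smallskip
\emph{Step 4: labels.} Let $f:[m]\to[L]$ be uniformly random and independent of everything else. The \emph{label} of a vertex $v$ is $f(\xi_v)$. Call the triple consisting of the order, $\xi$ and $f$ \emph{good} if the following conditions hold.
\begin{itemize}
\item[(a)] We have $\nu'(\xi)\geq e^{-20k}\nu(\xi)$ and $\sum_rh_r\leq200k$.
\item[(b)] For each light $v$ and each $\beta\in[L]$ we have $q_v(f^{-1}(\beta))\leq L^{-1}+L^{-2}$.
\item[(c)] Each label is carried by at most $2k$ vertices, and for each $r$ by at most $h_r/L+n^{4/5}$ heavy vertices of round $r$.
\end{itemize}
By (\ref{Eq: Ratio}), (\ref{Eq: Heavy}) and Markov's inequality, (a) fails with probability at most $1/5$. Now fix the order and $\xi$. Each quantity in (b) and (c) has the form $\sum_j\omega_j\mathbf{1}[f(j)=\beta]$ with fixed weights $\omega_j\geq0$. By Hoeffding's inequality it exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum_j\omega_j^2)$. In (b) we have $\sum_j\omega_j^2\leq2m^{-1/2}$ and $y=L^{-2}$, which gives at most $\exp(-n^{1/20}/16)$. In (c) we have $\sum_j\omega_j^2\leq mn$ and we take $y=n^{4/5}$, which gives at most $\exp(-n^{1/10})$. Here we use $n/L+n^{4/5}\leq2k$. There are polynomially many conditions, so the triple is good with probability at least $1/2$.

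For a good triple define
\[t^*_r:=2L\big\lceil h_r/L+n^{4/5}\big\rceil.\]
Then $\sum_rt_r^*\leq400k+O(n^{9/10}\log n)\leq401k$. So the random vector $t$ equals $t^*$ with probability at least $e^{-k}$.

\smallskip
\emph{Step 5: building a word from the coloring.} Given the order, $f$, $t$ and the colors, the following random procedure either stops or outputs a word $\zeta$. It treats the rounds in turn. In round $r$ it stops unless $L$ divides $t_r$. Otherwise the letters already chosen determine $p_v$ and the heavy letters for each $v\in V_r$, and it continues as follows.
\begin{itemize}
\item[(i)] For each $v\in V_r$ independently, draw a letter from $p_v$. If the letter is heavy, take it as $\zeta_v$ and declare $v$ heavy. Otherwise discard it and declare $v$ light.
\item[(ii)] Stop if two heavy vertices of the round have the same color, or if more than $t_r/L$ of them have the same value of $f(\zeta_v)$. Otherwise give labels to the $t_r$ colors, using each label exactly $t_r/L$ times, so that the color of each heavy $v$ gets the label $f(\zeta_v)$. Do this by a fixed rule which ignores the colors of light vertices.
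\item[(iii)] For each light $v$ independently, let $\beta$ be the label of its color, and draw $\zeta_v$ from $q_v$ conditioned on $f^{-1}(\beta)$. Stop if this set has $q_v$-measure zero.
\end{itemize}
If a word $\zeta$ is output, then $f(\zeta_v)$ is constant on every color class.

Fix a good triple, condition on $t=t^*$, and consider the probability of the output $\zeta=\xi$. Suppose that the rounds before $r$ agree with $\xi$. In (i), a vertex which is heavy in $\xi$ gets the right letter with probability $p_v(\xi_v)$, and a vertex which is light in $\xi$ is declared light with probability $1-a_v$. In (ii), the heavy vertices have distinct colors with probability at least $2^{-h_r}$ because $t_r\geq2h_r$, and (c) excludes the other reason for stopping. The colors of the light vertices have not been examined so far, so their labels in (iii) are independent and uniform on $[L]$. By (b), the total factor contributed by a light vertex is
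\[(1-a_v)\cdot\frac1L\cdot\frac{q_v(\xi_v)}{q_v\big(f^{-1}(f(\xi_v))\big)}\geq\frac{p_v(\xi_v)}{1+1/L}.\]
Multiplying over all rounds, and using (a) and $n/L\leq k$, we see that $\xi$ is output with probability at least
\[2^{-200k}(1+1/L)^{-n}\,\nu'(\xi)\geq2^{-200k}e^{-21k}\,\nu(\xi).\]
Now include the factor $e^{-k}$ for the event $t=t^*$, sum over $\xi$, and average over the order and $f$. With probability at least $\frac12\,2^{-200k}e^{-22k}$, the procedure outputs a word $\xi\in\Xi$ which forms a good triple.

In that event, let $T\in Y$ be a tour from which $\xi$ was obtained. The set of vertices with a given label is a union of some of the $m$ paths of $T$. It is also a union of color classes, and by (c) it has at most $2k$ elements. Listing the paths label by label shows that $T\in\mathcal{N}(\chi)$.
\end{proof}

\begin{remark}
Step 2 is a form of the pinning lemma of Montanari~\cite{Mo} and of Raghavendra and Tan~\cite{RT}. Applying one random map to many successive letters, as in Step 4, comes from randomness extraction for the block sources of~\cite{CG}. The treatment of heavy vertices is again color-coding~\cite{AYZ}. Families of tours defined by restricting the Held--Karp program were studied by Balas~\cite{Ba99}.
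\end{remark}

\begin{proof}[Proof of Theorem~\ref{Thm: Main} part $(1)$ for $k\geq n^{19/20}$]
For bounded $n$ take $Q=P$. For large $n$, let $2^{-C_1k}$ be the lower bound in Theorem~\ref{Thm: Hitting} part $(2)$. Halfspaces in $\RR^E$ have VC dimension at most $n^2$. By the Sauer--Shelah lemma there are at most $(n!)^{n^2}\leq e^{n^4}$ sets of the form $\{T:w(T)>a\}$. Take $\lceil2^{C_1k+1}n^4\rceil$ independent copies of $\mathcal{N}$. A given set of measure at least $n^{-k}$ is missed by all of them with probability at most $e^{-2n^4}$. So for some outcome their union meets every set $\{T:w(T)>a\}$ of measure at least $n^{-k}$.

Let $Q$ be the convex hull of this union and $Q_0$. For every $w$, the set $\{T:w(T)>\max_Qw\}$ is disjoint from the union, and hence $\delta(Q)<n^{-k}$. Lemma~\ref{Lem: Scaling} bounds $\alpha(Q)$, and (L2) gives $\xc(Q)\leq2^{O(k)}$.
\end{proof}

\begin{remark}
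For $k>n^{19/20}$ we have shown that $Q$ meets the convex hull of every set of measure at least $n^{-k}$, but not that it contains the barycenter of that set. We do not know whether Theorem~\ref{Thm: Entropy} holds for all $k$ with $k\log n$ in place of $k\log(n/k)$.
\end{remark}

\end{document}
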